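\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{dsfont}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathds{1}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Local Recovery of Density Maximizers:\\ A Short Proof via Symmetric Truncation of the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the local recovery theorem of Hoang, Krumscheid, Rauhut, and Tempone. The theorem states that, for a piecewise affine score model, minimizing the expected reconstruction error locates a maximizer of the model density up to an error that decays exponentially as the noise vanishes. We compare the reconstruction errors at the minimizer and at the density maximizer after restricting the noise to a centered ball. On this ball, one residual has mean zero and the other is a translate of it, so the theorem follows by expanding one square. The proof keeps the original assumptions and conclusion, and it needs no auxiliary lemma and no concentration theorem. A separate short calculation gives an explicit constant and doubles the exponent.
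\end{abstract}

\section{Introduction}

Neural classifiers can be misled by small changes to their inputs~\cite{szegedy}. Adversarial purification counters such changes by moving each input toward typical data before it is classified. Song et al.~\cite{song} did this with a likelihood model, Yoon et al.~\cite{yoon} with a learned score, and Nie et al.~\cite{nie} with a diffusion model. More recently, Hoang et al.~\cite{hoang} introduced PurSAMERE, which searches for a nearby point that a score model reconstructs well from noisy copies.

The main theorem of~\cite{hoang} explains why this criterion leads to points of high density. Suppose that the score model is affine on a region in which the model log-density is strongly concave and has a maximizer. Then the minimizers of the expected reconstruction error over the inner part of that region approach the maximizer exponentially fast as the noise level decreases. The original proof approximates the objective by a quadratic function, uniformly over the search region, and then shows that the minimizer is stable under this approximation.

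In this paper, we prove the same theorem without approximating the objective. We use only a lower bound on its value at the minimizer. Since the objective is the mean of a square, such a bound is obtained by discarding the large values of the noise. This has three advantages:

\begin{itemize}
\item First, the proof is \emph{direct}. It consists of one chain of inequalities, \eqref{eq:comparison}, and a one-line tail estimate, \eqref{eq:tail}.
\item Second, it is \emph{elementary}. It relies on the symmetry of the Gaussian density and on the convergence of one integral, whereas the original proof invokes Gaussian concentration for Lipschitz functions.
\item Third, it gives a \emph{stronger estimate}. The constant no longer involves the diameter of the region, and a closer look at the same tail improves the factor $d/8$ in the exponent to $d/4$.
\end{itemize}

\section{Related works}

\paragraph{Reconstruction error and score models} Vincent~\cite{vincent} identified the training of a denoiser with score matching. Alain and Bengio~\cite{alain} related the optimal denoiser at small noise to the derivatives of the log-density. Xu~\cite{xu} studied the bias that appears when the denoising loss is optimized over the input distribution. The question considered here is different: the model is fixed, and the loss is minimized over a single input.

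\paragraph{Local recovery} The theorem is due to Hoang et al.~\cite[Theorems~1 and~2]{hoang}, and theirs is the only earlier proof known to us. They extend the affine piece of the score model to all of $\R^d$ and compute the reconstruction error of this extension in closed form. They bound the second moments of the squared residuals of both models, using the boundedness of the region. The Cauchy--Schwarz inequality and Gaussian concentration then control the difference between the two objectives~\cite[Lemma~2]{hoang}, and a result on perturbed quadratic functions locates the minimizer~\cite[Lemma~3]{hoang}. We keep two of their observations: the affine form of the score about the maximizer, and the fact that noise in a suitable ball cannot carry an inner point out of the region. We need neither the extension, the two moment estimates, nor the two lemmas.

\paragraph{Comparison arguments and tail bounds} The devices that we use are classical. Comparing the objective at its minimizer and at the target is the ``basic inequality'' of least squares theory~\cite{geer}, and the square that we expand is a bias--variance decomposition. Bounding an indicator by an exponential weight is the idea behind Chernoff's bound~\cite{chernoff}. The rescaling used for the explicit constant is a variant of the standard Chernoff computation for squared Gaussian norms; compare~\cite{dasgupta}. Our contribution is to apply the comparison after a symmetric truncation, which makes the uniform approximation unnecessary.

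\section{Method}

\subsection{The expected reconstruction error}

Let $s_\theta(\cdot;\sigma):\R^d\to\R^d$ be a score model at noise level $\sigma>0$, and let $\varXi\sim\mathcal N(0,\mathbf I_d)$. The denoiser associated with the model is $y\mapsto y+\sigma^2s_\theta(y;\sigma)$. Applied to $x+\sigma\varXi$, it misses $x$ by $\sigma$ times the \emph{residual} $\varXi+\sigma s_\theta(x+\sigma\varXi;\sigma)$. As in~\cite{hoang}, the expected reconstruction error is the mean square of this residual,
\begin{equation}\label{eq:ere}
R_\theta(x;\sigma)=\E\left[\|\varXi+\sigma s_\theta(x+\sigma\varXi;\sigma)\|_2^2\right].
\end{equation}
For $D\subset\R^d$ and $r>0$, we denote the inner part of $D$ by
\[
D_{-r}=\Bigl\{x\in D:\ \inf_{y\notin D}\|x-y\|_2\ge r\Bigr\}.
\]
The open ball of radius $r$ about any point of $D_{-r}$ lies in $D$, and hence in its interior $\operatorname{int}(D)$.

\subsection{Relation between minimizers and density maximizers via symmetric truncation}

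We first state the result informally. Appendix~\ref{app:recovery} contains the precise statement and the complete proof.

\begin{theorem}[Local Recovery (Informal); Hoang et al.~\cite{hoang}]\label{thm:informal}
Let $s_\theta=\nabla_xf_\theta$ be Lipschitz on $\R^d$ and affine on a region $D$ on which $f_\theta$ is $\mu$-strongly concave. Suppose that the maximizer $x^\star_\sigma$ of $f_\theta(\cdot;\sigma)$ on $D$ belongs to $D_{-\sqrt d\varrho}$. Then there is a constant $C$ such that, for $0<\sigma\le\varrho$, each minimizer $x'_\sigma$ of $R_\theta(\cdot;\sigma)$ over $D_{-\sqrt d\varrho}$ satisfies
\[
\|x'_\sigma-x^\star_\sigma\|_2\le\frac{\sqrt C}{\sigma\mu}\exp\left(-\frac d8\Bigl(\frac\varrho\sigma-1\Bigr)^2\right).
\]
\end{theorem}

The idea is to add the same noise to $x^\star_\sigma$ and to $x'_\sigma$. As long as $\|\sigma\varXi\|_2<\sqrt d\varrho$, both noisy points stay in $D$. The residual at $x^\star_\sigma$ is then an odd function of $\varXi$, and the residual at $x'_\sigma$ differs from it by a fixed vector $v$ of length at least $\sigma\mu\|x'_\sigma-x^\star_\sigma\|_2$. Conditionally on this event, moving from $x^\star_\sigma$ to $x'_\sigma$ therefore raises the mean square by exactly $\|v\|_2^2$. On the complementary event, the move can save at most the error that $x^\star_\sigma$ incurs there, which is exponentially small. For a minimizer the saving must cover the increase, so $v$ is exponentially small as well.

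\section{Conclusion}

We have proved the local recovery theorem of~\cite{hoang} by comparing two values of the expected reconstruction error on a symmetric event. Symmetry removes the cross term, and nonnegativity removes the need to estimate the residual at the minimizer outside this event. Like the original theorem, the result concerns the exact expectation~\eqref{eq:ere} and does not address the sharpness-aware iteration used in practice.

\appendix

\section{Theoretical analysis}

\subsection{Theorem: Local Recovery}\label{app:recovery}

The following statement has the assumptions and the conclusion of~\cite[Theorem~2]{hoang}. It also records what the constant depends on.

\begin{theorem}[Local Recovery (Formal)]\label{thm:formal}
Let $s_\theta:\R^d\times(0,\sigma_{\max}]\to\R^d$ satisfy the following.

\textbf{Assumption 1:} The space $\R^d$ is covered by closed sets $D_1,\dots,D_N$ that do not depend on $\sigma$, have nonempty and pairwise disjoint interiors, and have boundaries of measure zero. For some $L>0$ and every $\sigma$, the map $s_\theta(\cdot;\sigma)$ is $L$-Lipschitz on $\R^d$ and affine on each $\operatorname{int}(D_i)$.

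\textbf{Assumption 2:} For every $\sigma$, we have $s_\theta(\cdot;\sigma)=\nabla_xf_\theta(\cdot;\sigma)$, where $\exp f_\theta(\cdot;\sigma)$ is a probability density on $\R^d$.

\textbf{Assumption 3:} For some compact $D\in\{D_1,\dots,D_N\}$, some $\mu>0$, and some $\varrho\in(0,\sigma_{\max})$, the following holds whenever $0<\sigma\le\varrho$: the function $f_\theta(\cdot;\sigma)$ is $\mu$-strongly concave on $D$, and its maximizer $x^\star_\sigma$ on $D$ belongs to $D_{-\sqrt d\varrho}$.

Then there is a constant $C>0$, depending only on $d$ and $L\varrho^2$, such that for every $\sigma\in(0,\varrho]$ and every minimizer $x'_\sigma$ of $R_\theta(\cdot;\sigma)$ over $D_{-\sqrt d\varrho}$,
\begin{equation}\label{eq:main}
\|x'_\sigma-x^\star_\sigma\|_2\le\frac{\sqrt C}{\sigma\mu}\exp\left(-\frac d8\Bigl(\frac\varrho\sigma-1\Bigr)^2\right).
\end{equation}
\end{theorem}

Our proof does not use the other sets $D_i$, the compactness of $D$, or the normalization of $\exp f_\theta$. Minimality enters only through $R_\theta(x'_\sigma;\sigma)\le R_\theta(x^\star_\sigma;\sigma)$, so the bound holds at every point of $D_{-\sqrt d\varrho}$ that satisfies this inequality.

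The next proposition is a supplement, and the proof of Theorem~\ref{thm:formal} does not depend on it.

\begin{proposition}[Explicit Constant and Doubled Exponent]\label{prop:explicit}
In the setting of Theorem~\ref{thm:formal},
\begin{equation}\label{eq:explicit}
\|x'_\sigma-x^\star_\sigma\|_2\le\frac{\sqrt{2d}\,(1+L\sigma^2)\,\varrho}{\sigma^2\mu}\exp\left(-\frac d4\Bigl(\frac\varrho\sigma-1\Bigr)^2\right),
\end{equation}
and \eqref{eq:main} holds with $C=10\,d\,(1+L\varrho^2)^2$.
\end{proposition}

\subsubsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Fix $\sigma\in(0,\varrho]$, put $a=\varrho/\sigma\ge1$, and write $s$, $R$, $x^\star$, $x'$ for $s_\theta(\cdot;\sigma)$, $R_\theta(\cdot;\sigma)$, $x^\star_\sigma$, $x'_\sigma$. Since $x^\star$ is an interior maximizer, $s(x^\star)=0$. Hence $s(y)=H(y-x^\star)$ on $\operatorname{int}(D)$, where the Hessian $H$ satisfies $H\preceq-\mu\mathbf I_d$. Define
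\[
U=\varXi+\sigma s(x^\star+\sigma\varXi),\qquad
v=\sigma H(x'-x^\star),\qquad
G=\bigl\{\|\varXi\|_2<a\sqrt d\bigr\}.
\]
Then $\|v\|_2\ge\sigma\mu\|x'-x^\star\|_2$, and the Lipschitz condition gives $\|U\|_2\le(1+L\sigma^2)\|\varXi\|_2$.

On $G$, both $x^\star+\sigma\varXi$ and $x'+\sigma\varXi$ lie in $\operatorname{int}(D)$, so that
\[
U=(\mathbf I_d+\sigma^2H)\varXi
\qquad\text{and}\qquad
\varXi+\sigma s(x'+\sigma\varXi)=U+v.
\]
The symmetry $\varXi\mapsto-\varXi$ preserves $G$, which gives $\E[\ind_GU]=0$. Therefore
\begin{equation}\label{eq:comparison}
\E\bigl[\|U\|_2^2\bigr]=R(x^\star)\ge R(x')\ge\E\bigl[\ind_G\|U+v\|_2^2\bigr]
=\E\bigl[\ind_G\|U\|_2^2\bigr]+\Prob(G)\|v\|_2^2,
\end{equation}
and so $\Prob(G)\|v\|_2^2\le\E[\ind_{G^c}\|U\|_2^2]$. As $\Prob(G)\ge p_d:=\Prob(\|\varXi\|_2<\sqrt d)>0$, we obtain
\begin{equation}\label{eq:key}
p_d\,\sigma^2\mu^2\|x'-x^\star\|_2^2\le(1+L\sigma^2)^2\,\E\bigl[\ind_{G^c}\|\varXi\|_2^2\bigr].
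\end{equation}

On $G^c$ we have $\|\varXi\|_2-\sqrt d\ge\sqrt d\,(a-1)\ge0$. Hence
\begin{equation}\label{eq:tail}
\E\bigl[\ind_{G^c}\|\varXi\|_2^2\bigr]\le K_d\,e^{-d(a-1)^2/4},
\qquad
K_d:=\E\Bigl[\|\varXi\|_2^2\,e^{(\|\varXi\|_2-\sqrt d)^2/4}\Bigr].
\end{equation}
Here $K_d$ is finite, because $(\|\xi\|_2-\sqrt d)^2\le\|\xi\|_2^2+d$ and the Gaussian density is a multiple of $e^{-\|\xi\|_2^2/2}$. Inserting \eqref{eq:tail} into \eqref{eq:key} and taking square roots gives \eqref{eq:main} with $C=(1+L\varrho^2)^2K_d/p_d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
We estimate the two Gaussian quantities in~\eqref{eq:key} explicitly. The median of the gamma distribution with shape $\alpha>0$ and scale $1$ is smaller than $\alpha$~\cite{chen}. Since $\|\varXi\|_2^2/2$ has this distribution with $\alpha=d/2$, we have $p_d\ge1/2$.

Let $\varphi$ be the density of $\varXi$. For $\|\eta\|_2^2\ge d$, the inequalities $1\le a\le e^{a-1}$ give
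\[
a^d\varphi(a\eta)=a^de^{-(a^2-1)\|\eta\|_2^2/2}\varphi(\eta)
\le e^{d(a-1)-d(a^2-1)/2}\varphi(\eta)=e^{-d(a-1)^2/2}\varphi(\eta).
\]
The substitution $\xi=a\eta$ now yields
\[
\E\bigl[\ind_{G^c}\|\varXi\|_2^2\bigr]
=a^2\int_{\|\eta\|_2^2\ge d}\|\eta\|_2^2\,a^d\varphi(a\eta)\,\mathrm d\eta
\le d\,a^2e^{-d(a-1)^2/2}.
\]
Together with \eqref{eq:key}, these two bounds prove \eqref{eq:explicit}. Finally,
\[
a^2\le a^2+\frac{(a-5)^2}{4}=5\Bigl(1+\frac{(a-1)^2}{4}\Bigr)\le5\,e^{d(a-1)^2/4},
\]
so \eqref{eq:explicit} implies \eqref{eq:main} with $C=10\,d\,(1+L\varrho^2)^2$.
\end{proof}

\end{document}
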